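\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{{\sf T}}
\newcommand{\ind}{{\bf 1}}

\begin{document}
\title{The Minimax Error of Gradient Aggregation from Quantized Compressed Sensing: A Square-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how accurately a parameter server (PS) can recover the average of $K$ sparse gradients compressed by Gaussian projection and Lloyd--Max quantization. In the compressed sensing regime, we find the minimax mean square error up to absolute constants, jointly in $K$, the dimension $N$, the sparsity $S$, the number of measurements, and the number of bits. The error does not follow the usual $1/K$ law. With a shared sensing matrix, it does not depend on $K$. With independent matrices, it decays as $1/K$ until $K\approx\ln(N/S)$, then essentially as $1/\sqrt K$ until $K\approx(N/S)^2$, and as $1/K$ afterwards. A polynomial-time joint decoder attains this rate. Joint decoding is necessary: for $K\le (N/S)^{1-\eta}$, every rule that decodes the devices separately and averages has the error order of a single device. Finally, we determine the minimax error over all sensing matrices and interval quantizers, and show that it decays as $1/K$. Gaussian matrices are thus nearly optimal for one gradient but polynomially suboptimal for an average.
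\end{abstract}

\section{Introduction}
In federated learning, a parameter server (PS) updates a model with the average of gradients computed at $K$ devices. The uplink is slow, so the gradients are compressed. Coarse compression is affordable when the errors of different devices cancel. This holds for independent unbiased compressors, whose mean square error (MSE) after averaging decays as $1/K$ \cite{Suresh,EDEN}.

Quantized compressed sensing (QCS) allows rates below one bit per entry. In the FedQCS framework of Oh, Lee, Jeon, and Poor \cite{FedQCS}, each device sparsifies its gradient, applies a Gaussian matrix, and quantizes the result with a Lloyd--Max quantizer. The PS either decodes each device and averages (\emph{estimate-and-aggregate}), or linearizes the quantizer by the Bussgang theorem \cite{Bussgang} and decodes sums over groups (\emph{aggregate-and-estimate}). Oh \emph{et al.} identify the minimization of the reconstruction error as the main unsolved problem of this approach. They bound the error from above under a known prior, treating the quantization distortions as Gaussian and uncorrelated across devices. This leaves open what the smallest error is and whether additional devices reduce it.

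The case of one signal is well understood. For an $S$-sparse unit vector and $M$ measurements with $L$ levels, the optimal Euclidean error is $S/(ML)$ up to logarithms, and iterative hard thresholding methods attain it \cite{BIHT,MM,ChenYuan}. Approximately sparse signals are treated in \cite{ChenYuan,CMY}. These results do not say whether errors cancel in an average, which need not be sparse. Averaging of debiased estimators is studied in \cite{Lee}, where all machines observe the \emph{same} sparse vector without quantization. Sums of sparse means observed directly in Gaussian noise are studied in \cite{CCT,CCTV,CD}, where a transition occurs when about $\sqrt K$ of $K$ summands are nonzero. In QCS, however, the observations are undersampled and contain no additive noise. To our knowledge, the dependence of the optimal error on $K$ was unknown.

In this paper, we solve the reconstruction problem in the minimax sense. Put $\ell=\ln(eN/S)$, where $N$ is the dimension. Our contributions are as follows.
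\begin{itemize}
\item We determine the minimax MSE of the FedQCS encoder for every $K$, including all logarithmic factors (Theorem~\ref{thm:main}). Over a polynomially wide range of $K$, it follows a square-root law. When matrices are shared, their number takes the place of $K$ (Corollary~\ref{cor:shared}).
\item We give a polynomial-time decoder that attains this error. It estimates each gradient, applies the Bussgang theorem to the residual, and thresholds the residuals jointly across devices. It needs no prior and no dither.
\item We prove that estimate-and-aggregate gains only a constant factor from as many as $(N/S)^{1-\eta}$ devices, whichever single-device decoder it uses (Theorem~\ref{thm:sep}).
\item We determine the minimax MSE over all sensing matrices and interval quantizers (Theorem~\ref{thm:opt}). Replacing some Gaussian rows by sparse rows restores the $1/K$ law at the same communication overhead.
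\end{itemize}
For $K\le(N/S)^{1-\eta}$ with fixed $\eta>0$, the results read as follows.
\begin{center}
\begin{tabular}{|l|l|c|}\hline
Sensing matrices & Decoder & Order of MSE, in units of $(S\ell/ML)^2$\\ \hline\hline
One shared Gaussian matrix & Best possible & $1$\\ \hline
Independent Gaussian & Best separate & $1$\\ \hline
Independent Gaussian & Best possible & $1/K+1/\sqrt{K\ell}$\\ \hline
Best possible & Best possible & $1/(K\ell^2)$\\ \hline
\end{tabular}
\end{center}

The main difficulty is the lower bound, since the PS knows the matrices and the encoder is deterministic. We use part of each gradient as a mask for the rest. We control its effect by a second-moment calculation, in the spirit of \cite{RXZ}, combined with Gaussian hypercontractivity.

\subsubsection*{Notation}
The letters $c,C$ denote positive absolute constants that may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$. The variable $Z$ is standard normal with density $\varphi$. The norm $\|\cdot\|$ is Euclidean, ${\bf x}_{T}$ is ${\bf x}$ with its entries outside $T$ set to zero, and $D(\cdot\|\cdot)$ is relative entropy in nats.

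\section{System Model}
We consider one block of the gradient in one communication round. Let $\mathcal U$ be the set of unit vectors in $\mathbb R^N$ with at most $S$ nonzero entries. After sparsification, device $k$ holds ${\bf g}_k=w_k{\bf u}_k$ with ${\bf u}_k\in\mathcal U$ and $0\le w_k\le1$. The gradients are otherwise arbitrary.

{\bf Compression at the devices:}
Let ${\sf Q}$ be the Lloyd--Max quantizer for $\mathcal N(0,1)$ with $L=2^Q\ge2$ levels and thresholds $\tau_1<\dots<\tau_{L-1}$. Its cells are closed on the right. Device $k$ sends $w_k$ and
\begin{align}
{\bf q}_k={\sf Q}({\bf A}_k{\bf u}_k),
\end{align}
where ${\bf A}_k\in\mathbb R^{M\times N}$ has independent $\mathcal N(0,1)$ entries and is independent of the gradients. This is the encoder of \cite{FedQCS}, with its scaling absorbed into ${\bf A}_k$ and ${\bf u}_k$. Unless stated otherwise, the $K$ matrices are independent.

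{\bf Reconstruction at the parameter server:}
The PS knows the matrices and estimates $\bar{\bf g}=\frac1K\sum_k{\bf g}_k$. The minimax MSE is
\begin{align}
\mathcal E_K=\inf_{\hat{\bf g}}\ \sup_{{\bf g}_1,\dots,{\bf g}_K}\E\|\hat{\bf g}-\bar{\bf g}\|^2,
\end{align}
where the infimum is over all functions of the messages and the matrices. By convexity, randomizing a decoder does not help. We write
\begin{align}
\ell=\ln\frac{eN}{S},\qquad \ell_K=\max\Big\{1,\ln\frac{eN}{S\sqrt K}\Big\},\qquad \sigma^2=\frac{S\ell}{(ML)^2}.
\end{align}
The following assumptions hold throughout, with a sufficiently large absolute constant $C_0$.

{\em Assumption 1:} $M\ge C_0(S\ell+Q)$.

{\em Assumption 2:} $S\ge C_0\ell$.

Apart from the term $Q$, Assumption 1 is the usual sampling condition of compressed sensing. Assumption 2 excludes only logarithmically small supports.

\section{Gradient Reconstruction Strategy}\label{sec:dec}
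In this section, we first construct an unbiased estimate of each gradient. We then combine these estimates so that most of their noise is removed.

\subsection{Estimate-and-Debias Step}
Let $\iota(x)=\sum_i\ind\{x>\tau_i\}$ be the cell index of $x$, which the PS can read from ${\sf Q}(x)$. Put $\lambda=\sum_i\varphi(\tau_i)$.

\begin{lem}\label{lem:LM}
Zero is a threshold of ${\sf Q}$, consecutive thresholds are at least $1/(2L)$ apart, $\E({\sf Q}(Z)-Z)^2\le C/L^2$, and $\lambda\ge cL$.
\end{lem}
\begin{IEEEproof}
The optimal quantizer is unique, hence symmetric, and has distortion at most $C/L^2$ \cite[Secs.~5 and 6]{GL}. Since $L$ is even, zero is a threshold. If $J\ge1$ thresholds lie in $(-1,1)$, the distortion is at least $8\varphi(1)/(12(J+1)^2)$. Thus $J\ge cL$, and $\lambda\ge cL$.

Let $0=t_0<\dots<t_{L/2}=\infty$ bound the positive cells. Let $y_i$ be the centroid of $(t_{i-1},t_i]$ and $d_i=y_i-t_{i-1}$. For $i<L/2$, the nearest-neighbor condition gives $t_i-y_i=d_{i+1}$. As $\varphi$ is decreasing, the centroid condition then gives $d_i\le d_{i+1}$ and $\varphi(t_i)d_{i+1}^2\le\varphi(t_{i-1})d_i^2$. Every cell therefore has length at least $2d_1$. For the first $i$ with $t_i>1$, we have $d_1,\dots,d_i\le e^{1/4}d_1$. Hence
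\[
0.45<\E[Z\mid0<Z\le1]\le y_i\le e^{1/4}Ld_1,
\]
which implies $2d_1\ge1/(2L)$.
\end{IEEEproof}

Consider a device with direction ${\bf u}$, a batch ${\bf B}$ of $m$ rows of its matrix, and a fixed ${\bf v}\in\mathcal U$. The PS can compute
\begin{align}\label{eq:res}
{\bf d}=\iota({\bf Bu})-\iota({\bf Bv}),\qquad {\bf r}=\frac{{\bf B}^\T{\bf d}}{m\lambda},\qquad\hat\sigma=\frac{\|{\bf d}\|}{m\lambda}.
\end{align}
The vector ${\bf r}$ is the update direction of quantized iterative hard thresholding \cite{BIHT,QIHT,ChenYuan}. On fresh rows, it also removes the bias of ${\bf v}$ exactly.

\begin{prop}\label{prop:res}
Let $\delta=L\|{\bf u}-{\bf v}\|$, $\bm\xi={\bf v}+{\bf r}-{\bf u}$, and $T={\rm supp}\,{\bf u}\cup{\rm supp}\,{\bf v}$. Then $\E\bm\xi={\bf 0}$ and
\begin{align}\label{eq:resvar}
\E\hat\sigma^2+\max_j\E\xi_j^2\le\frac{C(\delta+\delta^2)}{mL^2}.
\end{align}
Given the columns of ${\bf B}$ in $T$, the entries $r_j=\xi_j$, $j\notin T$, are independent $\mathcal N(0,\hat\sigma^2)$.
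\end{prop}
\begin{IEEEproof}
For a row ${\bf a}$, the Bussgang identity reads $\E[{\bf a}\,\iota({\bf a}^\T{\bf u})]={\bf u}\,\E[Z\iota(Z)]=\lambda{\bf u}$. The same holds for ${\bf v}$, so $\E\bm\xi={\bf 0}$. The last claim holds because the columns in $T$ determine ${\bf d}$.

For \eqref{eq:resvar}, it suffices to show that one entry $d$ of ${\bf d}$ satisfies $\E[(1+a_j^2)d^2]\le C(\delta+\delta^2)$. Write ${\bf a}^\T{\bf u}=\alpha X+\beta Y$ and ${\bf a}^\T{\bf v}=\alpha X-\beta Y$, where $X,Y$ are projections of ${\bf a}$ on two orthonormal vectors, $\beta=\delta/(2L)$, and $\alpha=\sqrt{1-\beta^2}$. We have $\E[a_j^2\mid X,Y]\le1+X^2+Y^2$, and Lemma~\ref{lem:LM} gives $|d|\le1+2\delta|Y|$. This settles $\delta\ge1$. If $\delta<1$, then $\alpha\ge1/2$. The event $d\ne0$ confines $X$, given $Y$, to a set of Lebesgue measure at most $2L\beta|Y|/\alpha\le2\delta|Y|$. Since $(1+x^2)\varphi(x)$ is bounded, the expectation is at most $C\delta$.
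\end{IEEEproof}

Let $\Pi$ keep the $S$ entries of largest magnitude and normalize the result, with $\Pi({\bf 0})$ any element of $\mathcal U$. For each device, the PS performs three steps on disjoint sets of rows.
\begin{enumerate}
\item Run $Q$ iterations of ordinary iterative hard thresholding on $\lfloor M/4\rfloor$ quantized measurements, and apply $\Pi$ to obtain ${\bf v}$.
\item For $t=0,1,\dots$, compute \eqref{eq:res} on $m_t=\lceil C_1 2^tS\ell\rceil$ new rows and set ${\bf v}\leftarrow\Pi({\bf v}+{\bf r})$. Stop before these batches exceed $M/4$ rows in total, and call the result ${\bf v}_k$.
\item Compute \eqref{eq:res} at ${\bf v}_k$ on the remaining rows, obtaining ${\bf r}_k$ and $\hat\sigma_k$.
\end{enumerate}
Here $C_1$ is an absolute constant fixed in the next proof. Let $\bm\xi_k$ and $T_k$ be the quantities of Proposition~\ref{prop:res} in Step 3.

\begin{prop}\label{prop:pilot}
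We have $\E[\bm\xi_k\mid{\bf v}_k]={\bf 0}$ and
\[
\E\hat\sigma_k^2\le C\sigma^2,\qquad\E\|(\bm\xi_k)_{T_k}\|^2\le CS\sigma^2,\qquad\E\|\bm\xi_k\|^2\le CN\sigma^2.
\]
\end{prop}
\begin{IEEEproof}
We use two standard facts \cite[Thms.~9.2 and 6.18]{FR}. For $m\ge CS\ell$, the matrix $\bm\Phi={\bf B}/\sqrt m$ has restricted isometry constant of order $3S$ at most $1/4$, with probability at least $1-2e^{-cm}$. On this event, $t$ iterations of iterative hard thresholding on $\bm\Phi{\bf u}+{\bf e}$, started at zero, have error at most $2^{-t}+C\|{\bf e}\|$. In Step 1, $\E\|{\bf e}\|^2\le C/L^2$, and normalization at most doubles the error. By Assumption 1, $\E\delta^2\le C+8L^2e^{-cm}\le B^2$ after Step 1, for an absolute constant $B\ge1$.

In Step 2, comparison with ${\bf u}$ on the union of the two supports gives
\[
\|\Pi({\bf u}+\bm\xi)-{\bf u}\|\le4\max_{|T'|\le2S}\|\bm\xi_{T'}\|.
\]
The $2S$ largest squares among $N$ standard normal variables have expected sum at most $8S\ell+N\E(Z^2-4\ell)_+\le CS\ell$. Let $\Delta_t^2$ be the value of $\E\delta^2$ before batch $t$. Applying Proposition~\ref{prop:res} separately on and off $T$ yields
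\[
\Delta_{t+1}^2\le C'S\ell(\Delta_t+\Delta_t^2)/m_t
\]
for an absolute constant $C'$. With $C_1=8C'$, induction gives $\Delta_t\le B2^{-t}$. The number $J$ of completed batches satisfies $2^J\ge cM/(S\ell)$, so $\E(\delta+\delta^2)\le CS\ell/M$ in Step 3. That step has at least $M/2$ rows and $|T_k|\le2S$. The claims now follow from Proposition~\ref{prop:res}.
\end{IEEEproof}

\subsection{Joint Aggregation Step}
By Proposition~\ref{prop:pilot}, the estimate
\begin{align}\label{eq:lin}
\hat{\bf g}^{\rm unb}=\frac1K\sum_kw_k({\bf v}_k+{\bf r}_k)
\end{align}
is unbiased and has MSE at most $CN\sigma^2/K$. It pays for noise in all $N$ coordinates. To avoid this, we threshold the residuals at a level chosen from all devices together. Adaptive thresholding for sums of sparse means goes back to \cite{CCT,CCTV}; the rule below accommodates unequal, data-dependent noise levels.

Fix a coordinate $j$. Omit devices with $\hat\sigma_k=0$, for which ${\bf r}_k={\bf 0}$. Put
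\[
z_k=\frac{r_{k,j}}{\hat\sigma_k},\quad\gamma_k=w_k\hat\sigma_k,\quad\Gamma=\sum_k\gamma_k^2,\quad x=4\ell_K,\quad\theta=2\sqrt{Kx}+2x.
\]
Let $\psi_t(z)=z^2$ for $|z|\le t$, and $\psi_t(z)=\E[Z^2\mid|Z|>t]$ otherwise. The Mills ratio inequality gives $\psi_t\le t^2+2$. Define
\begin{align}
\hat t=\sup\Big\{t\in\{0,1,2,\dots\}:\ \sum_k\big(\psi_t(z_k)-1\big)\le2\theta\Big\}.
\end{align}
The set contains $0$, and $\hat t$ may be infinite. Let $\hat o_j$ be the point of the interval with center $\sum_k\gamma_kz_k$ and radius $\sqrt{2x\Gamma}$ that is closest to $\sum_k\gamma_kz_k\ind\{|z_k|>\hat t\}$. The joint estimate is
\begin{align}\label{eq:joint}
\hat{\bf g}^{\rm joint}=\frac1K\Big(\sum_kw_k{\bf v}_k+\hat{\bf o}\Big).
\end{align}
It requires $O(QMN)$ arithmetic operations per device and one scalar threshold search per coordinate.

\section{Performance Analysis}
In this section, we show that the strategy above is optimal. We then examine separate decoding and the choice of sensing matrices.

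\subsection{Minimax Reconstruction Error}
\begin{thm}\label{thm:main}
For every $K\ge1$,
\begin{align}\label{eq:main}
\mathcal E_K\asymp\frac{S\ell}{M^24^Q}\,\min\left\{\frac{S\ell_K}{K}+S\sqrt{\frac{\ell_K}{K}},\ \frac NK\right\}.
\end{align}
The estimates \eqref{eq:joint} and \eqref{eq:lin} attain the first and second terms of the minimum, respectively.
\end{thm}
\begin{IEEEproof}
See Appendices~\ref{app:upper} and~\ref{app:lower}.
\end{IEEEproof}

Equivalently,
\[
\mathcal E_K\asymp\sigma^2\times\begin{cases}S\ell/K,&1\le K\le\ell,\\ S\sqrt{\ell_K/K},&\ell\le K\le(N/S)^2,\\ N/K,&K\ge(N/S)^2.\end{cases}
\]
The middle regime has a simple interpretation. An entry of size $\sigma$ cannot be located from one message. Suppose that each device has about $S$ such entries, spread over a common unknown set of $S\sqrt K$ coordinates. At each of these coordinates, the entries add up to about $\sigma\sqrt K$, which is also the size of the summed noise. They remain hidden, and contribute $S\sigma^2/\sqrt K$ to the squared error of the average.

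\begin{cor}\label{cor:shared}
Suppose that the devices form $G$ groups of equal size, that each group shares one Gaussian matrix, and that the $G$ matrices are independent. Then the minimax MSE equals $\mathcal E_G$. In particular, with one shared matrix as in \cite{FedQCS}, it equals $\mathcal E_1\asymp(S\ell/ML)^2$ for every $K$.
\end{cor}
\begin{IEEEproof}
For the lower bound, give all members of a group the same gradient. For the upper bound, partition the devices into $K/G$ sets with one member from each group. Decode each set, average the results, and use convexity.
\end{IEEEproof}

\begin{cor}
Among single-device decoders that are unbiased on $\mathcal U$, the smallest worst-case variance is of order $N\sigma^2$.
\end{cor}
\begin{IEEEproof}
Proposition~\ref{prop:pilot} gives the upper bound. An unbiased decoder with variance at most $V$ gives $\mathcal E_K\le V/K$. Take $K\ge(N/S)^2$ in Theorem~\ref{thm:main}.
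\end{IEEEproof}

\subsection{Limit of Separate Decoding}
Call a decoder \emph{separate} if it has the form $\frac1K\sum_k{\bf f}(w_k,{\bf q}_k,{\bf A}_k)$. The function ${\bf f}$ is arbitrary and may be tuned to $K$.

\begin{thm}\label{thm:sep}
For each $\eta\in(0,1)$ there is $c_\eta>0$ such that, for $K\le(N/S)^{1-\eta}$, every separate decoder has worst-case MSE at least $c_\eta\mathcal E_1$.
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:sep}.
\end{IEEEproof}

Theorem~\ref{thm:sep} covers estimate-and-aggregate with message passing, with exact posterior means under any fixed prior, and with any per-device bias correction. With $G$ in place of $K$, it also covers aggregate-and-estimate with an independent matrix for each of $G$ equal groups. To see this, again give all members of a group the same gradient.

\subsection{Optimal Sensing Matrices}
Let $\mathcal E_K^{\rm opt}$ be the minimax MSE when the encoder is optimized as well. The $K$ matrices may have any joint distribution, and each row may use its own quantizer with at most $L$ interval cells. These choices are independent of the gradients and known to the PS.

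\begin{thm}\label{thm:opt}
For every $K\ge1$,
\begin{align}
\mathcal E_K^{\rm opt}\asymp\frac{S^2}{KM^24^Q}.
\end{align}
This rate is attained with the quantizer ${\sf Q}$ and an unbiased polynomial-time decoder.
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:opt}.
\end{IEEEproof}

The construction combines Proposition~\ref{prop:pilot} with the support-first approach to one-bit compressed sensing of \cite{ABK,FGM}. It relies on exact zeros, which are available here because each device sparsifies its own gradient. By Theorems~\ref{thm:main} and~\ref{thm:opt}, Gaussian matrices lose a factor of order $\ell^2$ at $K=1$, and of order $N\ell/S$ for $K\ge(N/S)^2$.

\section{Conclusion}
We have determined the minimax error of gradient aggregation from QCS, both for Gaussian matrices and for optimal ones. For the Gaussian encoder, a worst-case gain from a moderate number of devices requires independent matrices and joint decoding, and even then follows a square-root law. Sparse support tests remove this limit. Our constants are not optimized, and we have not evaluated the decoders in training experiments. It remains to treat $M\ll S\ell$, where individual gradients need not be recoverable, and to allow noise before quantization.

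\appendices
\section{Proof of the Upper Bound in Theorem~\ref{thm:main}}\label{app:upper}
It remains to analyze \eqref{eq:joint}. We begin with one coordinate and omit its index.

\begin{lem}\label{lem:col}
Let the $\gamma_k$ and the $z_k$, $k\in I$, be fixed, and let the other $z_k$ be independent $\mathcal N(0,1)$. Put $o=\sum_{k\in I}\gamma_kz_k$ and $\Gamma_I=\sum_{k\in I}\gamma_k^2$. Then
\[
\E(\hat o-o)^2\le C\big(\theta\,\Gamma_I+\Gamma x|I|/\theta+\Gamma e^{-x/4}\big).
\]
\end{lem}
\begin{IEEEproof}
The variable $\zeta=\sum_{k\notin I}\gamma_kz_k$ is centered Gaussian with variance at most $\Gamma$. We always have $|\hat o-o|\le|\zeta|+\sqrt{2x\Gamma}$, so
\begin{align}\label{eq:fourth}
\E(\hat o-o)^4\le Cx^2\Gamma^2.
\end{align}
This proves the lemma if $|I|>\theta$. Assume $|I|\le\theta$.

The process $X_t=\sum_{k\notin I}(\psi_t(z_k)-1)$ is the conditional expectation of $X_\infty=\sum_{k\notin I}(z_k^2-1)$ given $(\min\{|z_k|,t\})_{k\notin I}$. It is therefore a martingale. For $0<\beta<1/2$, we have $\ln\E e^{\pm\beta X_\infty}\le K\beta^2/(1-2\beta)$. Doob's inequality and optimization over $\beta$ show that
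\[
\Omega=\{\sup\nolimits_t|X_t|\le\theta\}
\]
has probability at least $1-2e^{-x}$. Also $\Prob(|\zeta|>\sqrt{2x\Gamma})\le2e^{-x}$. By \eqref{eq:fourth} and the Cauchy--Schwarz inequality, the two exceptional events contribute at most $Cx\Gamma e^{-x/2}\le C\Gamma e^{-x/4}$.

Outside these events, $o$ lies in the interval defining $\hat o$. Hence $|\hat o-o|\le|Y_1|+|Y_2|$, where
\[
Y_1=\sum_{k\in I}\gamma_kz_k\ind\{|z_k|\le\hat t\},\qquad Y_2=\sum_{k\notin I}\gamma_kz_k\ind\{|z_k|>\hat t\}.
\]
On $\Omega$, the definition of $\hat t$ gives $\sum_{k\in I}\psi_{\hat t}(z_k)\le3\theta+|I|\le4\theta$. This includes $\hat t=\infty$, since the sums are eventually constant in $t$. Thus $Y_1^2\le4\theta\Gamma_I$.

If $I$ is empty, then $\hat t=\infty$ and $Y_2=0$ on $\Omega$. Otherwise, let $t_0$ be the least nonnegative integer with $|I|((t_0+1)^2+1)>\theta$. If $\hat t$ is finite, its defining inequality fails at $\hat t+1$. Since $\psi_t\le t^2+2$, this forces $\hat t\ge t_0$ on $\Omega$. Both $\Omega$ and $\hat t$ depend only on the magnitudes $|z_k|$. Averaging over the independent signs gives
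\[
\E[Y_2^2\ind_\Omega]\le\Gamma\,\E[Z^2\ind\{|Z|>t_0\}]\le\frac{C\Gamma}{(t_0+1)^2+1}\le\frac{C\Gamma|I|}{\theta}.
\]
This proves the lemma.
\end{IEEEproof}

Condition on every ${\bf v}_k$ and on the columns $T_k$ of the last batch of each device. By Proposition~\ref{prop:res}, Lemma~\ref{lem:col} applies at coordinate $j$ with $I_j=\{k:j\in T_k,\ \hat\sigma_k>0\}$ and ${\bf o}=\sum_kw_k({\bf r}_k)_{T_k}$. We have
\[
\sum_j\Gamma_{I_j}\le2S\Gamma,\qquad\sum_j|I_j|\le2SK,\qquad Kx\le\theta^2,\qquad Ne^{-x/4}\le S\sqrt K\le S\theta.
\]
Summing over $j$ and using Proposition~\ref{prop:pilot} gives $\E\|\hat{\bf o}-{\bf o}\|^2\le CS\theta\,\E\Gamma\le CKS\theta\sigma^2$. Finally,
\[
K(\hat{\bf g}^{\rm joint}-\bar{\bf g})=(\hat{\bf o}-{\bf o})+\sum_kw_k(\bm\xi_k)_{T_k}.
\]
The last sum has independent centered terms, so its mean square is at most $CKS\sigma^2$. The MSE is thus at most $CS\sigma^2\theta/K$, which is the first term in \eqref{eq:main}.

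\section{Proof of the Lower Bound in Theorem~\ref{thm:main}}\label{app:lower}
\subsection{The Gradient Distribution}
Let $s=\lfloor(S-1)/2\rfloor$ and $n=\lfloor N/S\rfloor$. Select one \emph{anchor} coordinate, with basis vector ${\bf e}_0$, and $2s$ disjoint blocks of $n$ further coordinates. Consider unit vectors
\begin{align}\label{eq:prior}
{\bf u}=\alpha{\bf e}_0+\epsilon(\bm\nu+\kappa{\bf y}),\qquad0<\epsilon\le\frac1{2L},\quad 0\le\kappa\le\frac1{\sqrt{20}},
\end{align}
where $\alpha=\sqrt{1-\epsilon^2(1+\kappa^2)}\ge1/2$. The \emph{mask} $\bm\nu$ has one entry $s^{-1/2}$ at an independent uniform position in each of the first $s$ blocks. The \emph{signal} ${\bf y}$ is an independent nonnegative $s$-sparse unit vector on the last $s$ blocks, with law $\pi$.

Primes denote independent copies. The overlap $\rho=\bm\nu^\T\bm\nu'$ has the law of ${\rm Bin}(s,1/n)/s$, even given $\bm\nu$. For $\beta\ge0$,
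\begin{align}\label{eq:overlap}
\E e^{\beta\rho}\le\exp(se^{\beta/s}/n),\qquad\Prob(\rho>1/4)\le2^sn^{-s/4}.
\end{align}

Consider a row ${\bf a}$ with anchor entry $a_0$, and put $z={\bf a}^\T\bm\nu$ and $z'={\bf a}^\T\bm\nu'$. The output $q$ specifies the interval $J_q$ containing $z+\kappa{\bf a}^\T{\bf y}$. These intervals have endpoints $t_i=(\tau_i-\alpha a_0)/\epsilon$, and length at least one by Lemma~\ref{lem:LM}. Suppressing $a_0$, define
\[
p(q|z)=\Prob(z+\kappa Z\in J_q),\qquad p_0(q)=\Prob(\sqrt{1+\kappa^2}Z\in J_q).
\]
Thus $p_0(q)$ is the Gaussian average of $p(q|z)$ over $z$. Abbreviate $p=p(q|z)$ and $p'=p(q|z')$. For $\kappa>0$, define $b,b'>0$ by $p=e^{-b^2/2}$ and $p'=e^{-b'^2/2}$.

\subsection{Bounds for One Measurement}
\begin{lem}\label{lem:row}
There is an absolute constant $C_2\ge1$ such that, for fixed masks with $\rho\le1/4$,
\begin{align}
\E\sum_q\frac{pp'}{p_0}&\le1+C_2L\epsilon\rho,\label{eq:r1}\\
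\E\sum_q\frac{pp'}{p_0}\big(e^{3bb'/4}-1\big)&\le C_2L\epsilon\kappa^2\qquad(\kappa>0),\label{eq:r2}\\
\E\sum_qp_0^{7/32}&\le1+C_2L\epsilon.\label{eq:r3}
\end{align}
\end{lem}
\begin{IEEEproof}
Each $t_i$ has density at most $\epsilon$. Hence, for $\beta>0$,
\begin{align}\label{eq:thr}
\E\sum_ie^{-\beta t_i^2}\le 2L\epsilon/\sqrt\beta.
\end{align}
If $t$ is a finite endpoint of $J_q$, then $J_q$ contains a unit interval adjacent to $t$. Therefore
\begin{align}\label{eq:p0}
p_0(q)\ge ce^{-(|t|+1)^2/2}\ge ce^{-3t^2/5}.
\end{align}

Given $a_0$, the mean of $pp'$ is the probability that two centered jointly Gaussian variables, with variance $1+\kappa^2$ and covariance $\rho$, both lie in $J_q$. It equals $p_0^2$ at $\rho=0$. Their density $f$ satisfies $\partial_\rho f=\partial_1\partial_2f$. For $J_q=(t_-,t_+]$, the derivative of the probability in $\rho$ is thus
\[
f(t_-,t_-)+f(t_+,t_+)-2f(t_-,t_+)\le C\sum_te^{-2t^2/3},
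\]
where the sum is over the finite endpoints. Integrate in $\rho$, divide by $p_0$, and use \eqref{eq:p0} and \eqref{eq:thr} with $\beta=1/15$. This gives \eqref{eq:r1}.

Next put $H(b)=be^{-b^2/8}$. From $e^y-1\le ye^y$ and $2bb'\le b^2+b'^2$, we obtain $pp'(e^{3bb'/4}-1)\le H(b)H(b')$. Let $d$ be the distance from $z$ to the nearest endpoint of $J_q$. If $z\notin J_q$, then $b\ge d/\kappa$, and we use $H(b)\le Ce^{-b^2/10}$. If $z\in J_q$, we use $H(b)\le C\sqrt{1-p}\le Ce^{-d^2/(4\kappa^2)}$. In both cases,
\[
H(b)\le C\sum_te^{-(z-t)^2/(10\kappa^2)}.
\]
For finite endpoints $t,t'$, the mean of $e^{-((z-t)^2+(z'-t')^2)/(10\kappa^2)}$ is an absolute constant times $\kappa^2$ times a centered Gaussian density at $(t,t')$. That density has variances $1+5\kappa^2$ and covariance $\rho$, so its covariance eigenvalues lie in $[3/4,3/2]$. Consequently,
\[
\E[H(b)H(b')\mid a_0]\le C\kappa^2\sum_{t,t'}e^{-(t^2+t'^2)/3}\le C\kappa^2\sum_te^{-2t^2/3}.
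\]
Now \eqref{eq:r2} follows from \eqref{eq:p0} and \eqref{eq:thr}.

Finally, the interval containing zero contributes at most one to \eqref{eq:r3}. Every other interval has $p_0\le e^{-t^2/4}$, where $t$ is its endpoint nearest to zero. Apply \eqref{eq:thr} once more.
\end{IEEEproof}

\subsection{The Information in One Message}
Put $\mu=C_2ML\epsilon$. Let $p_i,p_i',b_i,b_i'$ be the quantities above for row $i$ and its output $q_i$. Let $P_\pi({\bf q})$ be the law of the message given ${\bf A}$, and set
\[
P_*({\bf q})=\E_{\bm\nu'}\prod_{i=1}^Mp_i',\qquad P_0({\bf q})=\prod_{i=1}^Mp_0(q_i).
\]
Then $P_*$ is the law of the message given only the anchor and mask columns. It does not depend on $\pi$.

\begin{lem}\label{lem:KL}
Suppose that $n\ge256$, $\mu=(s\ln n)/16$, $s\le W_0\le\mu$, and $\kappa^2=W_0/(20\mu)$. With $\omega={\bf y}^\T{\bf y}'$,
\[
\E_{\bf A}D(P_\pi\|P_*)\le\ln\E e^{W_0\omega}+6e^{-s/32}.
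\]
\end{lem}
\begin{IEEEproof}
\emph{Step 1: averaging the signal columns.}
Let $Z,Z'$ be standard normal with correlation $\omega\in[0,1]$, and let sets $F,F'$ have Gaussian measures $p,p'\in(0,1)$. Gaussian hypercontractivity \cite[Ch.~11]{OD} gives
\[
\Prob(Z\in F,Z'\in F')\le p^{1/(1+\beta)}p'^{\,1/(1+\beta')}\quad\text{if }\beta,\beta'\ge0,\ \beta\beta'=\omega^2.
\]
Choose $\beta=\omega b'/b$ and $\beta'=\omega b/b'$. Since $\beta+\beta'\ge2\omega$ and $\omega\le1$, we have $\frac1{1+\beta}+\frac1{1+\beta'}\le\frac2{1+\omega}$. It follows that
\begin{align}\label{eq:hyper}
\Prob(Z\in F,Z'\in F')\le pp'\exp\Big(\frac{\omega\,bb'}{1+\omega}\Big).
\end{align}

Generate the message from \eqref{eq:prior}. Let $\mathcal H$ consist of $\bm\nu,{\bf y},{\bf q}$ and the anchor and mask columns. Given $\mathcal H$, the signal parts of the rows are independent. The $i$th is Gaussian conditioned on the event $z_i+\kappa{\bf a}_i^\T{\bf y}\in J_{q_i}$, which has probability $p_i$. Applying \eqref{eq:hyper} to each row gives
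\[
\E[P_\pi({\bf q})\mid\mathcal H]\le\E_{\bm\nu',{\bf y}'}\Big[e^{\omega W/(1+\omega)}\prod_ip_i'\Big],\qquad W=\sum_ib_ib_i'.
\]
By considering $W\le W_0$ and $W>W_0$, we see that $e^{\omega W/(1+\omega)}\le e^{\omega W_0}+e^{(3W-W_0)/4}$. Define
\[
U=\E_{\bm\nu'}\prod_i\frac{p_i'e^{3b_ib_i'/4}}{p_0(q_i)},\qquad\Lambda=\frac{P_*({\bf q})}{P_0({\bf q})}.
\]
Jensen's inequality, first given $\mathcal H$ and then over ${\bf y}$, yields
\begin{align}\label{eq:split}
\E_{\bf A}D(P_\pi\|P_*)\le\ln\E e^{W_0\omega}+\E\ln\big(1+e^{-W_0/4}U/\Lambda\big).
\end{align}

\emph{Step 2: averaging the mask columns.}
Write $U=U_1+U_2$ according to whether $\rho\le1/4$ or $\rho>1/4$. Independence of the rows, \eqref{eq:r1}, \eqref{eq:r2}, and \eqref{eq:overlap} give
\[
\E U_1\le\E e^{\mu(\rho+\kappa^2)}\le\exp\big(sn^{-15/16}+W_0/20\big)\le e^{W_0/16}.
\]
For $U_2$, maximizing over $b'$ shows that $p'e^{3bb'/4}\le p^{-9/16}$. Hence
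\begin{align*}
\E\sqrt{U_2}&\le\sqrt{\Prob(\rho>1/4)}\,\Big(\E\sum_qp^{23/32}p_0^{-1/2}\Big)^M\\
&\le2^{s/2}n^{-s/8}e^\mu=(\sqrt2\,n^{-1/16})^s\le1.
\end{align*}
The second line uses Jensen's inequality in $z$ and \eqref{eq:r3}. Thus $\E\sqrt U\le2e^{W_0/32}$.

Given the anchor and mask columns, ${\bf q}$ has the positive law $P_*$, so $\E\Lambda^{-1}=1$. Use $\ln(1+y)\le4y^{1/4}$ and the Cauchy--Schwarz inequality. The last term of \eqref{eq:split} is at most
\[
4e^{-W_0/16}\big(\E\sqrt U\big)^{1/2}\big(\E\Lambda^{-1/2}\big)^{1/2}\le4\sqrt2\,e^{-3W_0/64}\le6e^{-s/32},
\]
as claimed.
\end{IEEEproof}

\subsection{Combining the Devices}
First suppose that $\ell_K\ge\ell_*:=1000$. Then $K\le e^{2\ell}$ and $\ln n\ge\ell/2$. Choose $\epsilon$ so that $\mu=(s\ln n)/16$. Assumption 1 ensures $\epsilon\le1/(2L)$. Set
\[
(h,W_0)=\begin{cases}\big(1,\ s\ell_K/(32K)\big),&K\le\ell_K/32,\\[2pt]\big(\lceil8\sqrt{K/\ell_K}\,\rceil,\ s\big),&K>\ell_K/32,\end{cases}
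\]
and $\kappa^2=W_0/(20\mu)$. In both cases, $s\le W_0\le\mu$, $h\le\sqrt K$, and $h-1\le K/16$.

In each signal block, take $h$ disjoint sub-blocks of length $n'=\lfloor n/h\rfloor$. We have $n'\ge N/(4S\sqrt K)$, so $\ln n'\ge\ell_K/2$. Mark one independent uniform position in each sub-block, and let $\Theta$ be the list of the $sh$ marks. Given $\Theta$, the signal ${\bf y}$ places $s^{-1/2}$ at an independently and uniformly chosen mark in each signal block. The devices have $w_k=1$ and draw their vectors \eqref{eq:prior} independently given $\Theta$.

Under this law, $\omega\sim{\rm Bin}(s,1/h)/s$. Thus $\ln\E e^{W_0\omega}$ equals $W_0$ in the first case and is at most $2s/h$ in the second. Both values are at most $sh\ell_K/(32K)$. Since $P_*$ does not depend on $\Theta$, Lemma~\ref{lem:KL} and Assumption 2 give
\[
I(\Theta;{\bf q}_1,\dots,{\bf q}_K\mid{\bf A}_1,\dots,{\bf A}_K)\le\frac{sh\ell_K}{32}+6Ke^{-s/32}\le\frac{sh\ell_K}{16}.
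\]
The marks are independent, so the information about a single mark is at most $\ell_K/16$ on average. By Fano's inequality, every rule guesses at least half of the marks incorrectly in expectation.

Restrict all vectors to the signal blocks. The conditional mean ${\bf m}_\Theta$ of a gradient equals $\epsilon\kappa/(h\sqrt s)$ at the marks and zero elsewhere. Given any estimate $\hat{\bf g}$, guess each mark as the position of the largest entry in its sub-block. A wrong guess implies a squared error of at least $\epsilon^2\kappa^2/(2h^2s)$ there. Therefore
\[
\E\|\hat{\bf g}-{\bf m}_\Theta\|^2\ge\frac{\epsilon^2\kappa^2}{4h},\qquad\text{while}\qquad\E\|\bar{\bf g}-{\bf m}_\Theta\|^2=\frac{\epsilon^2\kappa^2(h-1)}{Kh}\le\frac{\epsilon^2\kappa^2}{16h}.
\]
The triangle inequality in $L^2$ now bounds the Bayes risk from below by
\begin{align}\label{eq:bayes}
\frac{\epsilon^2\kappa^2}{16h}=\frac{\mu W_0}{320\,C_2^2(ML)^2h}\ge c\sigma^2S\Big(\frac{\ell_K}K+\sqrt{\frac{\ell_K}K}\Big).
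\end{align}

It remains to prove $\mathcal E_K\ge c\sigma^2N/K$ when $\ell_K<\ell_*$. If $\ell<\ell_*$, then $N/S$ is bounded, and this follows from the lower bound in Appendix~\ref{app:opt}. Otherwise, let $K_0$ be the largest integer with $\ell_{K_0}\ge\ell_*$. Then $c(N/S)^2\le K_0<K$. Form $\lfloor K/K_0\rfloor$ groups of $K_0$ devices, give each group an independent copy of the prior above, and set the remaining gradients to zero. The groups are independent under the posterior, so the Bayes risks of their sums add. By \eqref{eq:bayes},
\[
K^2\mathcal E_K\ge\lfloor K/K_0\rfloor\,c\sigma^2SK_0^{3/2}\ge c\sigma^2KN.
\]
This completes the proof.

\section{Proof of Theorem~\ref{thm:sep}}\label{app:sep}
If $n=\lfloor N/S\rfloor$ is bounded in terms of $\eta$, so are $K$ and $\ell$. The claim then follows from Theorem~\ref{thm:main}. We may therefore take $n$ large, and in particular $n\ge2^{16}$.

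Use \eqref{eq:prior} with $\kappa=0$, choosing $\epsilon$ so that $\mu=C_2ML\epsilon=(\eta s\ln n)/24$. Assumption 1 again gives $\epsilon\le1/(2L)$. For one message, put
\[
V=\E\big\|\E[\bm\nu\mid{\bf q},{\bf A}]\big\|^2,\qquad\Lambda_\beta=\E_{\bm\nu'}\Big[e^{\beta\rho}\prod_i\frac{p_i'}{p_0(q_i)}\Big].
\]
The ratio $\Lambda_\mu/\Lambda_0$ is the average of $e^{\mu\rho}$ with $\bm\nu'$ drawn from the posterior. Jensen's inequality gives $\E\ln(\Lambda_\mu/\Lambda_0)\ge\mu V$. Moreover, $\E\ln\Lambda_0\ge0$, since it is an average relative entropy. Hence $\mu V\le2\ln\E\sqrt{\Lambda_\mu}$.

Split $\Lambda_\mu$ at $\rho=1/4$. For small overlaps use \eqref{eq:r1}. For large overlaps use $p_i'\le1$ and $\E P_0({\bf q})^{-1/2}\le e^\mu$, which follows from \eqref{eq:r3}. Since $s\ge32$, \eqref{eq:overlap} gives
\[
\E\sqrt{\Lambda_\mu}\le\sqrt{\E e^{2\mu\rho}}+2^{s/2}n^{-s/8}e^{3\mu/2}\le\exp\Big(\frac s2n^{\eta/12-1}\Big)+\frac1n.
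\]
It follows that $V\le48n^{\eta/12-1}/(\eta\ln n)$. As $K\le(2n)^{1-\eta}$, we have $(K+9)V<1$ for large $n$.

Give every device the same random vector ${\bf u}$, with $w_k=1$. Let ${\bf F}$ be the restriction of ${\bf f}(1,{\bf q},{\bf A})/\epsilon$ to the mask blocks, and let ${\bf m}=\E[{\bf F}\mid\bm\nu]$. The matrices are independent, so the average MSE is at least
\[
\epsilon^2\Big(\E\|{\bf m}-\bm\nu\|^2+\frac1K\E\|{\bf F}-{\bf m}\|^2\Big).
\]
If this were at most $\epsilon^2/4$, we would have $\E[{\bf F}^\T\bm\nu]\ge1/2$ and $\E\|{\bf F}\|^2\le(K+9)/4$. But ${\bf F}$ is a function of $({\bf q},{\bf A})$, so
\[
\E[{\bf F}^\T\bm\nu]\le\sqrt{V\,\E\|{\bf F}\|^2}<1/2,
\]
a contradiction. The worst-case MSE therefore exceeds $\epsilon^2/4\ge c\eta^2(S\ell/ML)^2\ge c\eta^2\mathcal E_1$.

\section{Proof of Theorem~\ref{thm:opt}}\label{app:opt}
{\bf Lower bound:}
We adapt the cell-counting argument of \cite{BIHT,ChenYuan}. Let $d=S-1$. Take $w_k=1$, and draw the ${\bf u}_k$ independently and uniformly from the unit sphere of the first $S$ coordinates. Condition on the matrices and quantizers, and discard rows that vanish on these coordinates.

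In stereographic coordinates, a message is determined almost surely by the strict signs of at most $ML$ polynomials of degree at most two in $d$ variables. Warren's theorem \cite{Warren} bounds the number of strict sign patterns of $m\ge d$ such polynomials by $(8em/d)^d$. A Euclidean ball of radius $r\le1/2$ covers at most a fraction $(2r)^d$ of the sphere. With $r=d/(32eML)$, any estimate of ${\bf u}_k$ from its message is thus within distance $r$ with probability at most $2^{-d}\le1/2$. Its MSE is at least $r^2/2$. The gradients remain independent under the posterior, so the Bayes risk for their average is at least $r^2/(2K)$.

{\bf Upper bound:}
Each device independently draws $m_0=\lceil8S\ell\rceil$ vectors ${\bf b}$. Their entries are independent, standard normal with probability $1/S$ and zero otherwise. The device uses both ${\bf b}$ and $-{\bf b}$ as rows. Its remaining rows, of which there are at least $M/2$, are Gaussian.

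Since zero is a threshold, the two outputs reveal whether ${\bf b}^\T{\bf u}=0$. Almost surely, this happens exactly when the two supports are disjoint. In that case, the PS eliminates all coordinates in the support of ${\bf b}$. No coordinate in the support of ${\bf u}$ is eliminated. Every other coordinate is eliminated by a given test with probability at least $S^{-1}(1-1/S)^S\ge1/(4S)$. It survives all tests with probability at most $e^{-2\ell}\le(S/N)^2$. The number $F$ of false survivors therefore satisfies $\E F^2\le N\,\E F\le S^2$.

If fewer than $S$ coordinates survive, enlarge the set to size $S$. Its size $N'$ satisfies $S\le N'\le S+F$, so $\E N'^2\le4S^2$. The set is independent of the Gaussian rows. Apply Proposition~\ref{prop:pilot} to those rows restricted to this set, taking $C_0$ large enough to allow for the loss of half the rows. This gives an unbiased estimate of ${\bf u}$ whose conditional MSE is at most
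\[
\frac{CN'S\ln(eN'/S)}{(ML)^2}\le\frac{CN'^2}{(ML)^2}.
\]
Multiply these independent estimates by $w_k$ and average them. The resulting MSE is at most $CS^2/(K(ML)^2)$, which completes the proof.

\end{document}
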